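\documentclass[12pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,mathtools}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
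\newcommand{\one}[1]{\mathbf{1}\left\{#1\right\}}
\DeclareMathOperator{\erf}{erf}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\title{Which Output Neurons Give Optimization-Based Separations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safran and Lee showed that a clipped ReLU on top of a frozen random hidden layer learns ball indicators efficiently, although networks with a linear output cannot approximate them efficiently. They conjectured that other activations would serve as well. We determine which standard output activations do. For high-dimensional radial data with a uniformly distributed norm, the best mean absolute error with $r$ random features is $\Theta(1/\log r)$, $\Theta(1/\log^2r)$ or $\Ocal(1/\sqrt r)$, according to whether the output saturates at none, one or both of the labels. In particular, on the distributions of Safran and Lee, removing the clipping from the ReLU raises the width needed for squared loss $1/d$ from polynomial to $\exp(\Omega(d^{1/3}))$. Our lower bounds allow weights of any magnitude and a different measurable activation in each hidden neuron. They require only that the hidden directions be nearly orthogonal. The proof shows that the alternating sum of such a network over a random polygon behaves like a sum of independent symmetric variables. This lets it tolerate arbitrarily large pre-activations on a small set of inputs.
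\end{abstract}

\section{Introduction}

One extra neuron can change the power of a shallow network dramatically. Safran and Lee \citep{SL} studied the indicator of a Euclidean ball in $\reals^d$. They proved that a depth 2 network with a linear output needs exponential size to approximate it. They also showed that gradient descent learns it with polynomial resources once the output is passed through the clipped ReLU $z\mapsto\min\{\max\{z,0\},1\}$, even with the hidden layer frozen at its random initialization. They attributed their choice of activations to technical convenience, and conjectured that the result holds more widely.

The first candidate is the ordinary ReLU, and here the existing lower bounds give no answer. They measure the $L_2$ distance between the target and a linear combination of neurons. A ReLU hides this distance: the linear combination may be enormously negative on a small set of positive examples, and the network pays only for the measure of that set. This suggests the following question:
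\begin{quote}
\emph{Which output non-linearities let a random hidden layer learn ball indicators efficiently, and how much does each of the others gain over a linear output?}
\end{quote}
We show that the answer depends on the number of labels at which the output activation saturates. If it saturates at both, learning is efficient. If it saturates at one, as the ReLU does, then error $\epsilon$ in high dimension takes width $\exp(\Theta(1/\sqrt\epsilon))$. If it saturates at neither, it takes width $\exp(\Theta(1/\epsilon))$. The clipping is therefore essential. Changing the hidden activation or the initialization scale cannot make up for its removal, and neither can training the biases or allowing huge output weights.

Sec.~\ref{sec:main} sets up the problem and states the main results. Sec.~\ref{sec:lower} presents the lower bound behind them and its consequences, and Sec.~\ref{sec:upper} presents the matching positive results. Full proofs are in the appendices.

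\subsection{Our Contributions}
\begin{itemize}
\item We prove an approximation lower bound for networks with a non-linear output neuron and nearly orthogonal hidden directions, with no assumption on the weights or the hidden activations (Thm.~\ref{thm:lower}). It rests on a propagation principle for such networks that holds in measure (Proposition~\ref{prop:propagation}).
\item We show that the random features of \citep{SL} attain this bound up to a constant factor in mean absolute error. For a ReLU output they attain it in squared loss as well, up to a factor of $\log\log r$ (Thm.~\ref{thm:trichotomy}).
\item We show that outputs which saturate at both labels can be trained efficiently (Thm.~\ref{thm:sgd}). This yields an optimization-based separation between the clipped and the ordinary ReLU (Thm.~\ref{thm:separation}).
\item We find two limits of the clipped architecture itself. It cannot efficiently fit the average of two ball indicators, nor the regression function of one ball under label noise (Subsection~\ref{subsec:consequences}).
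\end{itemize}

\subsection{Related Work}

\textbf{Depth Separations.} Lower bounds for radial and inner-product targets at depth 2 appear in \citep{ES,Daniely,SS,SL}, and more recently, under the Gaussian measure, in \citep{BGO}. A separation at constant Lipschitz and accuracy parameters is given in \citep{SRV}. All of these concern a linear output. Lower bounds on the average error of networks with more non-linear layers are known for targets with an exponential Lipschitz constant \citep{Telgarsky} and for distributions of exponential radius \citep{Safran26}. Our data lie in a ball of constant radius and the target has a single jump. In exchange, we restrict the hidden directions.

\textbf{Optimization-Based Separations.} Ren, Zhou and Ge \citep{RZG} learn $\max\{1-\norm{\bx},0\}$ by training both hidden layers of a depth 3 network. In their analysis the second layer behaves like a single ReLU, and the first-layer neurons hardly change direction. Our results show that a network of this shape cannot replace that target by a ball indicator. Nichani, Damian and Lee \citep{NDL} obtain a separation with a wide second hidden layer, to which our bounds do not apply.

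\textbf{Lower Bounds for Random Features.} The bounds of \citep{YS,GMMM,HSSV} rely on the predictors forming a linear space. Kamath, Montasser and Srebro \citep{KMS} point out the difficulty of moving from the squared loss to the zero-one loss. The same obstacle, a small exceptional set on which nothing is known, is central to matrix rigidity \citep{SV,AW}.

\textbf{Sources of Our Techniques.} The rates $1/k$ and $1/k^2$ for degree $k$ polynomials in the interior and at the edge of an interval go back to Bernstein and Markov, and alternating sums over Chebyshev nodes are a classical way to certify them \citep{DL}. Paturi's theorem \citep{Paturi} is a discrete counterpart. Kane \citep{Kane} used restrictions to random ellipses to study polynomial threshold functions. Measuring a sum by the truncated second moments of its terms is the idea behind Kolmogorov's three-series theorem, and we carry it out with the fourth moment method \citep{Berger}. Our upper bounds use standard Hermite expansions of random features \citep{DFS}, and the update rule of \citep{AHW,KKKS}. The new step is a symmetry of the alternating sum which survives truncation, and which therefore lets us treat exponentially many dependent neurons as if they were independent.

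\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Notation and Terminology}

Vectors are bold-faced and $\norm{\cdot}$ is the Euclidean or spectral norm. The letters $c,C$ denote positive constants whose values may change between occurrences. They depend at most on the output activation and the label values. We write $x\asymp y$ when $cy\le x\le Cy$.

Our predictors have the form $\psi(N(\bx))$, where $\psi$ is the output activation. For the lower bounds, $N$ is any function
\begin{equation}\label{eq:general}
N(\bx)=b_0+\sum_{j=1}^r\sigma_j\p{\inner{\bu_j,\bx}},
\end{equation}
where the \emph{directions} $\bu_j$ are unit vectors and each $\sigma_j:\reals\to\reals$ is an arbitrary Borel function. The norm, bias and output weight of a neuron are absorbed in $\sigma_j$, and parallel neurons count as one. We call $N$ \emph{$\mu$-incoherent} if $\abs{\inner{\bu_j,\bu_{j'}}}\le\mu$ for all $j\ne j'$. For the upper bounds we use the random features of \citep{SL}, together with an output bias:
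\begin{equation}\label{eq:rf}
N(\bx)=b_0+\bw^\top\tilde\bx,\qquad \tilde x_j=\erf\p{\inner{U_j,\bx}+B_j},
\end{equation}
where $U_j\sim\Ncal(0,\frac14I_d)$ and $B_j\sim\Ncal(0,\frac14)$ are independent.

\begin{definition}[Output Activations]\label{def:output}
An output activation is a non-decreasing Lipschitz function $\psi:\reals\to\reals$.
\begin{itemize}
\item It \emph{crosses} a value $y$ if there are $z_y\in\reals$ and $c_\psi>0$ such that $\psi(z_y)=y$ and $\abs{\psi(z)-y}\ge c_\psi\min\{\abs{z-z_y},1\}$ for all $z$.
\item It \emph{saturates at $0$} if $0\le\psi(z)\le C/\abs z$ for all $z<0$, and it \emph{saturates at $1$} if $0\le1-\psi(z)\le C/z$ for all $z>0$.
\end{itemize}
\end{definition}
The identity and the leaky ReLU cross both $0$ and $1$. The ReLU and softplus saturate at $0$ and cross $1$, while $\tanh$ and $\erf$ do the opposite. The clipped ReLU and the logistic sigmoid saturate at both.

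Unless stated otherwise, the target is $f(\bx)=\one{\norm\bx\le\lambda}$ with $\lambda\in[1,2]$. For $p\in\{1,2\}$ we let
\[
\Ecal_p(N)\coloneqq\E_{\bx}\abs{\psi(N(\bx))-f(\bx)}^p.
\]
For $a\in(0,\frac12]$, let $\Ucal_a$ be the radial distribution whose norm is uniform on $[\lambda-a,\lambda+a]$.

\subsection{Main Results}

Our first theorem gives the three possible rates.

\begin{theorem}\label{thm:trichotomy}
Let $\psi$ be an output activation that crosses or saturates at each of the labels $0,1$. Let $\bx\sim\Ucal_a$ with $d^{-1/2}\le a\le\frac12$. Suppose that $a^{-C}\le r\le\exp(d^{1/3}/3)$, and put $k\coloneqq\ln r/\ln(1/a)$. With probability at least $0.9$ over the hidden layer in \eqref{eq:rf}, the following holds, with infima taken over all $b_0$ and $\bw$.
\begin{itemize}
\item If $\psi$ saturates at neither label, then $\inf\Ecal_1\asymp1/k$.
\item If $\psi$ saturates at exactly one label, then $\inf\Ecal_1\asymp1/k^2$, and
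\[
\frac{c}{k^2\ln k}\le\inf\Ecal_2\le\frac C{k^2}.
\]
\item If $\psi$ saturates at both labels, then $\inf\Ecal_2\le\inf\Ecal_1\le C/(a\sqrt r)$.
\end{itemize}
The lower bounds remain true if the infima range over all networks in \eqref{eq:general} with the same directions.
\end{theorem}

For $a=\frac12$ we have $k=\log_2r$, which gives the rates in the abstract. The first saturation level only squares a logarithmic rate, whereas the second makes the rate polynomial. The last sentence of the theorem says that in the first two cases the error function is already an optimal hidden activation for $\Ecal_1$, up to a constant factor.

Our second theorem turns this gap into an optimization-based separation. It uses the compactly supported distribution $\Dcal'_d$ of \citep{SL}, which is recalled in the next subsection.

\begin{theorem}\label{thm:separation}
Let $\bx\sim\Dcal_d'$ with $d\ge3$, and let $\lambda=\sqrt2$.
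\begin{itemize}
\item Let $\psi$ be the ReLU and let $C\le r\le\exp(d^{1/3}/3)$. With probability at least $1-1/r$ over independent uniform directions, every network in \eqref{eq:general} satisfies
\[
\Ecal_2(N)\ge\frac{c}{k^2\ln k},\qquad\text{where}\quad k=2+\frac{\ln r}{\ln d}.
\]
\item Let $\psi$ be the clipped ReLU and let $\epsilon\in(0,1)$. Stochastic gradient descent (SGD) on the output weights in \eqref{eq:rf}, with $r=\Ocal(d/\epsilon^4)$ and $\Ocal(d/\epsilon^3)$ steps, returns a network with $\E[\Ecal_2(N)]\le\epsilon$.
\end{itemize}
\end{theorem}

Thus for small $\epsilon$, a ReLU output needs width at least
\[
\min\left\{d^{\,c/\sqrt{\epsilon\ln(1/\epsilon)}},\ \exp(d^{1/3}/3)\right\}
\]
to reach squared loss $\epsilon$. This is superpolynomial whenever $\epsilon\to0$, and it is exponential in $d^{1/3}$ for $\epsilon\le d^{-2/3}$. For comparison, \citep[Thm.~3.2]{SL} gives $d^{\,\Omega(1/\sqrt\epsilon)}$ in this range for a \emph{linear} output, as a bound on the larger of the width and the weight norm, with no condition on the directions. Both theorems are proved in Appendix~\ref{app:main}.

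\subsection{The Distributions Used}\label{subsec:dist}

A lower bound under $\Ucal_a$ passes, up to a constant factor, to every radial distribution whose norm has density at least $c/a$ on $[\lambda-a,\lambda+a]$. For large $d$, both distributions in \citep{SL} have this property with $a=d^{-1/2}$.

The distribution $\Dcal_d'$ is the law of $\bx_1+\bx_2$ for independent uniform unit vectors, so $\norm\bx^2=2+2\inner{\bx_1,\bx_2}$. The inner product has density $\asymp\sqrt d\,(1-t^2)^{(d-3)/2}$. Hence the density of $\norm\bx$ is at most $C\sqrt d$ everywhere, and at least $c\sqrt d$ within $d^{-1/2}$ of $\sqrt2$. The heavy-tailed distribution of \citep{SL} has $\Ncal(0,I_d/d)$ as a component of weight $\frac12$, so its norm has density at least $c\sqrt d$ within $d^{-1/2}$ of $1$. Thm.~\ref{thm:separation} therefore holds for it as well, with $\lambda=1$ and a larger polynomial in $d$ in the second item.

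\section{Lower Bounds for Non-Saturating Outputs}\label{sec:lower}

The lower bound is deterministic, and it allows any two label values.

\begin{theorem}\label{thm:lower}
Let $r\ge C$ and $d^{-1/2}\le\mu\le1/\ln r$, and let $N$ be a $\mu$-incoherent network as in \eqref{eq:general} with at most $r$ terms. Let $\bx\sim\Ucal_a$, and let $f$ equal $y_{\mathrm{in}}$ for $\norm\bx\le\lambda$ and $y_{\mathrm{out}}\ne y_{\mathrm{in}}$ otherwise. Put
\[
k\coloneqq2+\frac{\ln r}{\ln(1/\max\{a,\mu\})}.
\]
\begin{enumerate}
\item If the output activation crosses at least one label, then $\Ecal_1(N)\ge c/k^2$ and $\Ecal_2(N)\ge c/(k^2\ln k)$.
\item If it crosses both labels, then $\Ecal_1(N)\ge c/k$.
\end{enumerate}
\end{theorem}

We describe the argument here and give the details in Appendix~\ref{app:lower}.

\subsection{Alternating Sums on Random Polygons}\label{subsec:polygon}

If $\psi$ crosses the inner label, a small error forces $N$ to be nearly constant on most of the data inside the ball. We show that $N$ must then stay nearly constant slightly outside it. Since $N$ may be arbitrarily large on a small set, we test it at only $\Ocal(k)$ points at a time.

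Write $\ell\coloneqq\ln r$, and let $\kappa_0$ be a sufficiently small absolute constant. Given $\abs\omega\le\kappa_0$, put $\kappa\coloneqq\max\{\abs\omega,\sqrt\mu\}$, and let $m$ be the smallest multiple of $8$ with $m\ge24\ell/\ln(1/\kappa)$. Let $\Theta$ be a uniformly random $d\times2$ matrix with orthonormal columns, and let $A\coloneqq\mathrm{diag}(1,\sqrt{1-\omega})$. The \emph{polygon} with radius $\rho$ and phase $\phi$ has the $2m$ vertices
\[
\bx_i\coloneqq\rho\,\Theta A\binom{\cos t_i}{\sin t_i},\qquad t_i\coloneqq\phi+\frac{\pi i}m,\qquad i\in\mathbb Z/2m\mathbb Z.
\]
They lie on an ellipse, and $\bx_i$ is uniform on the sphere of radius $\rho\sqrt{1-\omega\sin^2t_i}$. For fixed $\omega$ and $\phi$, define
\[
D\coloneqq\sum_i(-1)^iN(\bx_i),\qquad\Lambda(\rho)\coloneqq\E_\Theta\min\{D^2,1\}.
\]

\begin{proposition}[Propagation]\label{prop:propagation}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for $r,\mu,N$ as in Thm.~\ref{thm:lower}. If $\Lambda(\rho)\le c_0$ and $\abs{\ln(\rho'/\rho)}\le1/\ell$, then $\Lambda(\rho')\le\frac14$.
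\end{proposition}

To see the idea, write $D=\sum_jD_j$, where $D_j$ is the contribution of the $j$-th neuron. It is a function of the planar vector $A\Theta^\top\bu_j$, and it changes sign when this vector is rotated by $\pi/m$. Such a function is orthogonal to all polynomials of degree less than $m$, which makes its correlation with other neurons exponentially small in $m$. Crucially, every odd truncation of $D_j$ has the same symmetry. We can therefore remove large values one neuron at a time, and conclude that $D$ is small in probability if and only if $\sum_j\E\min\{D_j^2,1\}$ is small. This last sum involves no cancellation, and a dilation by $1+1/\ell$ changes it by at most a constant factor and a negligible additive term.

To deduce the theorem, place a polygon just inside the ball, where $D\approx0$. Then dilate it by a factor of $1+\Ocal(\omega/m^2)$, so that exactly its two tips leave the ball. Now $\abs D\ge c$, however negative $N$ is at the tips, and this contradicts the proposition. Hence the network must err at the vertices, and averaging over polygons gives the rate $1/m^2$.

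\subsection{Consequences}\label{subsec:consequences}

\textbf{Label noise.} Suppose each label is flipped with a fixed probability $\beta\in(0,\frac12)$. The excess squared risk is then $\Ecal_2$ for the target with values $1-\beta$ and $\beta$. The clipped ReLU crosses both values. So under the assumptions of Thm.~\ref{thm:lower}, the architecture of \citep{SL} has excess risk at least $\Ecal_1^2\ge c/\ln^2r$, with $c$ depending on $\beta$.

\textbf{Two balls.} The target $\frac12(\one{\norm\bx\le1}+\one{\norm\bx\le2})$ takes the value $\frac12$, which the clipped ReLU crosses. If the data are radial with norm uniform on $[0,3]$, the same architecture has squared loss at least $c/(\ln^2r\ln\ln r)$.

\textbf{Trained hidden layers.} For $r\le\exp(d^{1/3}/3)$, random directions are $\frac1{2\ln r}$-incoherent with probability at least $1-1/r$ (Appendix~\ref{app:main}). Thm.~\ref{thm:lower} therefore applies after any training that moves each direction by at most $\frac1{4\ln r}$, whatever happens to the other parameters.

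It also applies to infinitely wide networks $b_0+\int w\,\sigma(\inner{\bu,\bx}+b)\,d\nu$, where the probability measure $\nu$ is invariant under rotations of $\bu$, as in the mean-field dynamics of \citep{RZG}. Let $W^2$ be the mean square of the integrand over $\nu$ and $\bx$. Sampling $r\ge W^2/\epsilon$ neurons from $\nu$ gives uniform directions and an expected squared deviation of at most $\epsilon$. So if the infinite network has squared loss $\epsilon$, our width lower bounds apply to $W^2/\epsilon$, up to constants.

We do not know whether Thm.~\ref{thm:lower} holds for arbitrary directions, nor whether the factor $\ln k$ can be removed from the bound on $\Ecal_2$.

\section{Approximating and Learning Ball Indicators Using Random Features}\label{sec:upper}

\subsection{Matching Approximations}

Weighting the features in \eqref{eq:rf} by Hermite polynomials of their biases produces, in expectation, any odd polynomial in $(3+\norm\bx^2)^{-1/2}$. This reduces the upper bounds to univariate polynomial approximation.

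\begin{proposition}\label{prop:upper}
Let $\psi$ be as in Thm.~\ref{thm:trichotomy}, let $\bx\sim\Ucal_a$ and $r\ge a^{-C}$, and put $k=\ln r/\ln(1/a)$. With probability at least $0.99$, there are $b_0,\bw$ in \eqref{eq:rf} such that:
\begin{enumerate}
\item $\Ecal_1\le C/k$, if $\psi$ saturates at neither label;
\item $\Ecal_1,\Ecal_2\le C/k^2$, if $\psi$ saturates at exactly one label;
\item $\Ecal_2\le\Ecal_1\le C/(a\sqrt r)$, if $\psi$ saturates at both labels.
\end{enumerate}
\end{proposition}

\subsection{Convergence of Stochastic Gradient Descent}

Set $b_0=0$ and draw $\bw_0\sim\Ncal(0,I_r/r^2)$, as in \citep{SL}. Given fresh examples $(\bx_t,y_t)$ with $y_t=f(\bx_t)$, run
\begin{equation}\label{eq:sgd}
\bw_{t+1}=\bw_t-\tfrac1r\p{\psi(\bw_t^\top\tilde\bx_t)-y_t}\tilde\bx_t.
\end{equation}
This is SGD on the convex matching loss of $\psi$ \citep{AHW}, which for the logistic sigmoid is the cross-entropy. It differs from the algorithm in \citep{SL}, which is gradient descent on the empirical squared loss.

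\begin{theorem}\label{thm:sgd}
Let $\psi$ saturate at both labels. Suppose that the data, which need not be radial, satisfy
\[
\pr\left[\abs{\norm\bx-\lambda}\le t\ \text{ or }\ \norm\bx\ge1/t\right]\le qt\qquad\text{for all }t>0.
\]
Let $\epsilon\in(0,1)$, $r\ge Cq^2/\epsilon^4$ and $T\ge Cq^2/\epsilon^3$. Then a uniformly random iterate among $\bw_0,\ldots,\bw_{T-1}$ satisfies $\E[\Ecal_2]\le\E[\Ecal_1]\le\epsilon$.
\end{theorem}

The condition holds with $q=\mathrm{poly}(d)$ under \citep[Assumption~4.1]{SL}. Both results of this section are proved in Appendix~\ref{app:upper}.

\begin{thebibliography}{99}\small
\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.
\bibitem{AHW} P.~Auer, M.~Herbster, and M.~K. Warmuth. Exponentially many local minima for single neurons. In \emph{Advances in Neural Information Processing Systems 8}, 1996.
\bibitem{Berger} B.~Berger. The fourth moment method. \emph{SIAM Journal on Computing}, 26(4), 1997.
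\bibitem{BGO} C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.
\bibitem{Daniely} A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.
\bibitem{DFS} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In \emph{NeurIPS}, 2016.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49(2), 2021.
\bibitem{HSSV} D.~Hsu, C.~Sanford, R.~A. Servedio, and E.-V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. In \emph{COLT}, 2021.
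\bibitem{KKKS} S.~Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. In \emph{NeurIPS}, 2011.
\bibitem{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
\bibitem{Kane} D.~M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 20(2), 2011.
\bibitem{NDL} E.~Nichani, A.~Damian, and J.~D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. In \emph{NeurIPS}, 2023.
\bibitem{Paturi} R.~Paturi. On the degree of polynomials that approximate symmetric Boolean functions. In \emph{STOC}, 1992.
\bibitem{RZG} Y.~Ren, M.~Zhou, and R.~Ge. Depth separation with multilayer mean-field networks. In \emph{ICLR}, 2023.
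\bibitem{Safran26} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem{SL} I.~Safran and J.~D. Lee. Optimization-based separations for neural networks. arXiv:2112.02393, 2021.
\bibitem{SRV} I.~Safran, D.~Reichman, and P.~Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. arXiv:2402.07248, 2024.
\bibitem{SS} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{ICML}, 2017.
\bibitem{SV} R.~A. Servedio and E.~Viola. On a special case of rigidity. ECCC TR12-144, 2012.
\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\bibitem{YS} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.
\end{thebibliography}

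\appendix

\section{Proofs from Sec.~\ref{sec:main} -- Main Results}\label{app:main}

Independent uniform unit vectors satisfy $\pr[\abs{\inner{\bu,\bu'}}\ge t]\le2e^{-dt^2/2}$. By a union bound, $r$ such directions are $\mu$-incoherent with $\mu=\sqrt{6\ln r/d}$, except with probability $1/r$. If $C\le r\le\exp(d^{1/3}/3)$, then $d$ is large and
\[
d^{-1/2}\le\mu\le\min\left\{\frac1{2\ln r},\,d^{-1/4}\right\}.
\]
For $a\ge d^{-1/2}$ this gives $\ln(1/\max\{a,\mu\})\asymp\ln(1/a)$.

\begin{proof}[Proof of Thm.~\ref{thm:trichotomy}]
The directions $U_j/\norm{U_j}$ are independent and uniform. By the above, Thm.~\ref{thm:lower} applies with probability at least $1-1/r$, and its parameter $k$ is within a constant factor of ours. This gives the lower bounds. The upper bounds are Proposition~\ref{prop:upper}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:separation}]
For the first item, apply Thm.~\ref{thm:lower} with $a=d^{-1/2}$ and the density lower bound from Subsection~\ref{subsec:dist}. For the second, the density upper bound and $\norm\bx\le2$ show that Thm.~\ref{thm:sgd} applies with $q=C\sqrt d$.
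\end{proof}

\section{Proofs from Sec.~\ref{sec:lower} -- Lower Bounds}\label{app:lower}

We use the notation of Subsection~\ref{subsec:polygon}. The assumptions give $\ell\le\sqrt d$ and $\mu\ell\le1$. Since $r$ is large, so is $d$, and we have $\kappa\le\kappa_0$ and $m\le d/4$. Constants in the next subsection are absolute.

\subsection{Proof of Proposition~\ref{prop:propagation}}

Let $\bxi_j\coloneqq\sqrt d\,\Theta^\top\bu_j\in\reals^2$. Call a function on $\reals^2$ \emph{alternating} if it changes sign under rotation by $\pi/m$. The following lemma collects what we need to know about the joint law of the $\bxi_j$.

\begin{lemma}\label{lem:joint}
Let $g,h:\reals^2\to[0,1]$ and $F:\reals^2\to[-1,1]$ be Borel, with $F$ alternating.
\begin{enumerate}
\item If $\abs\tau\le1/\ell$, then $\E g(e^\tau\bxi_j)\le C\,\E g(\bxi_j)+r^{-6}$.
\item If $j\ne j'$, then $\E[g(\bxi_j)h(\bxi_{j'})]\le C\,\E g(\bxi_j)\,\E h(\bxi_{j'})+2r^{-6}$.
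\item If $j\notin J$, $\abs J\le3$ and $Y\in[-1,1]$ is a function of $(\bxi_{j'})_{j'\in J}$, then $\abs{\E[F(A\bxi_j)Y]}\le4r^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d-3\le n\le d$, the first two coordinates of a uniform vector of length $\sqrt d$ in $\reals^n$ have density
\[
p_n(\bxi)=\frac{n-2}{2\pi d}\,\Phi_n(\norm\bxi^2),\qquad\Phi_n(t)\coloneqq(1-t/d)_+^{(n-4)/2}.
\]
Each $\bxi_j$ has density $p_d$, so $\pr[\norm{\bxi_j}^2>t]=(1-t/d)_+^{(d-2)/2}\le e^{-t/4}$. Call $\bxi_j$ \emph{typical} if $\norm{\bxi_j}^2\le24\ell$. This fails with probability at most $r^{-6}$. Expanding the logarithm and using $\ell^2\le d$ gives
\begin{equation}\label{eq:gauss}
p_n(\bxi)\asymp e^{-\norm\bxi^2/2}\qquad\text{whenever }\norm\bxi^2\le50\ell.
\end{equation}
Multiplying a typical vector by $e^\tau$ changes its squared norm by $\Ocal(1)$. Item 1 follows from this, \eqref{eq:gauss} and a change of variables.

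For the other two items we compute the law of $\bxi_j$ given $(\bxi_{j'})_{j'\in J}$. Let $P$ be the orthogonal projection onto the span of $(\bu_{j'})_{j'\in J}$. The conditioning is equivalent to conditioning on $P\Theta$. Put $\Gamma\coloneqq\Theta^\top P\Theta$. By rotation invariance, $(I-P)\Theta$ is conditionally distributed as $\Theta'(I-\Gamma)^{1/2}$, where $\Theta'$ is a uniform orthonormal $2$-frame in $\ker P$. Therefore $\bxi_j$ is conditionally distributed as $\bb+M\bxi'$, where $\bxi'$ has density $p_n$ with $n=d-\abs J$, and
\[
\bb=\sqrt d\,\Theta^\top P\bu_j,\qquad M=\sqrt{1-\norm{P\bu_j}^2}\,(I-\Gamma)^{1/2}.
\]
The Gram matrix of $(\bu_{j'})_{j'\in J}$ has eigenvalues at least $1-2\mu\ge\frac12$. Hence $\norm{P\by}^2\le2\sum_{j'\in J}\inner{\bu_{j'},\by}^2$ for every $\by$. It follows that $\norm{P\bu_j}^2\le6\mu^2$, and that $\norm\Gamma\le144\ell/d$ when the conditioning vectors are all typical. In that case, using $1/d\le\mu^2$ and $\mu\ell\le1$,
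\begin{equation}\label{eq:bM}
\norm\bb\le C\mu\sqrt\ell\le C\sqrt\mu,\qquad\norm{M-I}\le C(\mu^2+\ell/d)\le C\mu.
\end{equation}

For Item 2, take $J=\{j'\}$. If $\bxi_{j'}$ and $\bxi$ are typical, then \eqref{eq:bM} gives
\[
\norm{M^{-1}(\bxi-\bb)}^2=\norm\bxi^2+\Ocal(\mu\ell)=\norm\bxi^2+\Ocal(1).
\]
By \eqref{eq:gauss}, the conditional density of $\bxi_j$ at $\bxi$ is at most $Cp_d(\bxi)$. The atypical events contribute at most $2r^{-6}$.

For Item 3, condition on typical values of $(\bxi_{j'})_{j'\in J}$, at a cost of $3r^{-6}$. By \eqref{eq:bM}, both $\norm{A\bb}$ and $\norm{AM-I}$ are at most $C\kappa$. The conditional density of $A\bxi_j$ at $\by$ is a constant in $(0,1)$ times $\Phi_n(t+\Delta(\by))$, where $t=\norm\by^2$ and
\[
\Delta(\by)\coloneqq\norm{(AM)^{-1}(\by-A\bb)}^2-\norm\by^2.
\]
This is a quadratic polynomial, and $\abs{\Delta(\by)}\le C\kappa(1+t)\le(1+t)/2$ if $\kappa_0$ is small. Let $K\coloneqq m/2$ and expand
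\[
\Phi_n(t+\Delta)=\sum_{i<K}\Phi_n^{(i)}(t)\frac{\Delta^i}{i!}+\Phi_n^{(K)}(t')\frac{\Delta^K}{K!},\qquad t'\ge\max\left\{0,\frac{t-1}2\right\}.
\]
On each circle centered at the origin, the sum is a trigonometric polynomial of degree less than $m$. The Fourier coefficients of $F$ on that circle vanish except at odd multiples of $m$. So the sum integrates to zero against $F$.

Since $(n-4)/2-K\ge d/4$, we have $|\Phi_n^{(K)}(t')|\le e^{-t'/4}$. The conditional expectation of $F(A\bxi_j)$ is thus at most
\[
\pi\int_0^\infty\frac{(C\kappa)^K(1+t)^K}{K!}\,e^{-(t-1)/8}\,dt\le(C'\kappa)^K\le\kappa^{m/4}\le r^{-6}
\]
in absolute value, where we took $\kappa_0\le C'^{-2}$.
\end{proof}

The bias $b_0$ cancels in the alternating sum. Hence $D=\sum_jD_j$ with $D_j=G_j(\rho A\bxi_j)$, where
\[
G_j(\by)\coloneqq\sum_i(-1)^i\sigma_j\p{\frac{y_1\cos t_i+y_2\sin t_i}{\sqrt d}}.
\]
Rotating $\by$ by $\pi/m$ shifts $i$ by one, so $G_j$ is alternating. Define
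\[
v(\rho)\coloneqq\sum_j\E\min\{D_j^2,1\}.
\]
The next lemma shows that the neurons cannot cancel each other in $D$.

\begin{lemma}\label{lem:equivalence}
There is an absolute constant $v_0>0$ such that
\[
\tfrac14\min\{v(\rho),v_0\}-\tfrac1r\le\Lambda(\rho)\le v(\rho)+\tfrac1r.
\]
\end{lemma}

\begin{proof}
Let $F_j\coloneqq D_j\one{\abs{D_j}\le1}$ and $X_j\coloneqq\one{\abs{D_j}>1}$. Put
\[
S\coloneqq\sum_jF_j,\qquad X\coloneqq\sum_jX_j,\qquad v'\coloneqq\sum_j\E F_j^2,
\]
so that $v=v'+\E X$. Each $F_j$ is an alternating function of $A\bxi_j$ with values in $[-1,1]$, and $F_jX_j=0$.

We expand the moments below into products of at most four factors. If a product contains some $F_j$ once and no other factor with index $j$, then its expectation is at most $4r^{-6}$ in absolute value, by Lemma~\ref{lem:joint}(3). The other non-zero products are $F_j^2$, $F_j^4\le F_j^2$, and, for $j\ne j'$, the products $F_j^2F_{j'}^2$, $F_j^2X_{j'}$ and $X_jX_{j'}$. Lemma~\ref{lem:joint}(2) bounds the last three. Up to additive errors of $\Ocal(r^{-2})$, we obtain
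\[
\E S^2=v',\qquad\E S^4\le v'+Cv^2,\qquad\E[XS^2]\le Cv^2,\qquad\E[X(X-1)]\le Cv^2.
\]
When $X=0$ we have $D=S$. Therefore $\min\{D^2,1\}\le S^2+X$ always holds, which proves the upper bound.

For the lower bound we use the pointwise inequality
\[
\min\{D^2,1\}\ge S^2-\tfrac14S^4+X\p{\tfrac12-2S^2}-X(X-1).
\]
If $X=0$, it holds because $S^2-\frac14S^4\le\min\{S^2,1\}$. If $X=1$, then $\abs D\ge1-\abs S$, and $(1-\abs S)_+^2\ge\frac12-S^2$. If $X\ge2$, the right-hand side is at most $1+X/2-X(X-1)\le0$.

Taking expectations gives $\Lambda\ge v/2-Cv^2-1/r$. This proves the claim when $v\le v_0\coloneqq1/(4C)$. If $v>v_0$, replace $N$ by $tN$ with $t\in(0,1)$. This does not increase $\Lambda$. By dominated convergence, $v$ is continuous in $t$ and tends to $0$ with $t$, so we may choose $t$ for which $v=v_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:propagation}]
If $c_0$ is small and $r$ is large, Lemma~\ref{lem:equivalence} gives $v(\rho)\le4(c_0+1/r)$. Applying Lemma~\ref{lem:joint}(1) to each term gives $v(\rho')\le Cv(\rho)+r^{-5}$. By Lemma~\ref{lem:equivalence} again, $\Lambda(\rho')\le C(c_0+1/r)\le\frac14$.
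\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

\begin{proof}
If $\psi$ crosses $y_{\mathrm{in}}$, set $\omega=\kappa_0a$ and call the inside of the ball the \emph{near} side. Otherwise set $\omega=-\kappa_0a$ and call the outside near. The other side is \emph{far}. Let $y$ and $y'$ be the near and far labels. Note that $m\le Ck$.

Define $g(t)\coloneqq-\frac12\ln(1-\omega\sin^2t)$. This function is even, $\pi$-periodic and monotone on $[0,\pi/2]$. It has the sign of $\omega$, and
\begin{equation}\label{eq:gprime}
\abs{g'(t)}\asymp\abs{\omega\sin2t}.
\end{equation}
Call $\ln(\norm\bx/\lambda)$ the \emph{height} of $\bx$. In the polygon of radius $\lambda e^\tau$, the vertex $\bx_i$ has height $\tau-g(t_i)$. Thus, for $\alpha\in(0,\pi/2)$:
\begin{itemize}
\item if $\tau=-g(\alpha)$, then all vertices are near;
\item if $\tau=g(\alpha)$, then $\bx_i$ is far when $\mathrm{dist}(t_i,\pi\mathbb Z)<\alpha$, and near when this distance exceeds $\alpha$.
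\end{itemize}
In both cases all vertices have norm in $[\lambda-a,\lambda+a]$, because $\kappa_0$ is small.

Let $H_p(\tau)$ be the average of $\abs{\psi(N)-f}^p$ over the sphere of height $\tau$, and set it to zero if that sphere is outside the support of $\Ucal_a$. Then $H_1^2\le H_2$, and
\begin{equation}\label{eq:H}
\int H_p(\tau)\,d\tau\le4a\,\Ecal_p(N).
\end{equation}

\paragraph{Step 1: Pairs of polygons force errors.}
Consider two polygons with the same phase, whose radii satisfy $\abs{\ln(\rho'/\rho)}\le1/\ell$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] the first has no far vertices, and the second has exactly the far vertices $\bx_0,\bx_m$;
\item[(ii)] $\psi$ crosses both labels, and $\sum_{i\text{ far}}(-1)^i$ equals $0$ for the first and $\pm2$ for the second.
\end{enumerate}
We claim that the sum of $H_1$ over the heights of all $4m$ vertices is at least $c$.

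Let $L$ be the Lipschitz constant of $\psi$, and let $\beta\coloneqq\abs{y-y'}/(2L)$. Choose a positive $\delta<\min\{c_\psi,\abs{y-y'}/2\}$ with $(\delta/(c_\psi\beta))^2\le c_0/2$. Suppose the sum is at most $c_0\delta/2$. By Markov's inequality, with probability at least $1-c_0/2$ over $\Theta$, the errors $\abs{\psi(N)-f}$ at the $4m$ vertices total at most $\delta$. Assume this event occurs.

The deviations $\abs{N(\bx_i)-z_y}$ at the near vertices then total at most $\delta/c_\psi$. In case (i), $N-z_y$ has the sign of $y'-y$ and magnitude at least $\beta$ at both far vertices. These vertices enter $D$ with the same sign, since $m$ is even. In case (ii), each polygon has
\[
\Big|D-(z_{y'}-z_y)\sum_{i\text{ far}}(-1)^i\Big|\le\delta/c_\psi,
\]
and $\abs{z_{y'}-z_y}\ge2\beta$. In either case, $\abs D\le\delta/c_\psi$ for the first polygon and $\abs D\ge\beta$ for the second. So the network $N/\beta$ has $\Lambda(\rho)\le c_0$ and $\Lambda(\rho')\ge1-c_0/2>\frac14$. This contradicts Proposition~\ref{prop:propagation} and proves the claim.

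The pairs used below satisfy the condition on the radii. Indeed, by \eqref{eq:gprime}, they have
\[
\abs{\ln(\rho'/\rho)}=\Ocal(\abs\omega/m)=\Ocal(\kappa\ln(1/\kappa)/\ell)
\]
with absolute implied constants, and this is at most $1/\ell$ for small $\kappa_0$.

\paragraph{Step 2: One crossed label.}
Draw $\phi\in(-\frac\pi{4m},\frac\pi{4m})$ and $\alpha\in(\frac\pi{4m},\frac{3\pi}{4m})$ uniformly and independently. The polygons of radii $\lambda e^{-g(\alpha)}$ and $\lambda e^{g(\alpha)}$ satisfy (i). Their $i$-th vertices have heights $\tau_i^\pm=\pm g(\alpha)-g(t_i)$.

Let $i^*\coloneqq\mathrm{dist}(i,\frac m2\mathbb Z)$. By \eqref{eq:gprime}, $g(\alpha)$ has density at most $Cm^2/a$, and for $i^*\ge1$, $g(t_i)$ has density at most $Cm^2/(ai^*)$. Hence $\tau_i^\pm$ has density at most
\[
\frac{Cm^2}{a(1+i^*)}.
\]
It lies in the interval $J_i$ obtained by enlarging the range of $-g(t_i)$ by $|g(\frac{3\pi}{4m})|\le Ca/m^2$ on each side. Within each quarter of the polygon, the ranges of $g(t_i)$ are ordered, and by \eqref{eq:gprime} consecutive ones are separated by gaps of at least $ca/m^2$. So each real number lies in $\Ocal(1)$ of the intervals $J_i$.

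Put $\epsilon_{p,i}\coloneqq\frac1a\int_{J_i}H_p$. By \eqref{eq:H}, $\sum_i\epsilon_{p,i}\le C\Ecal_p(N)$, and by the density bound, $\E H_p(\tau_i^\pm)\le Cm^2\epsilon_{p,i}/(1+i^*)$. Averaging the claim of Step 1 over $\phi$ and $\alpha$ gives
\[
c\le\sum_{i,\pm}\E H_1(\tau_i^\pm)\le Cm^2\,\Ecal_1(N).
\]
Using $H_1\le\sqrt{H_2}$, Jensen's inequality and Cauchy--Schwarz, it also gives
\[
c\le Cm\sum_i\sqrt{\frac{\epsilon_{2,i}}{1+i^*}}\le Cm\sqrt{\Ecal_2(N)\ln m}.
\]
Since $m\le Ck$, the first item follows.

\paragraph{Step 3: Two crossed labels.}
Fix $\phi=\frac\pi{4m}$. Draw $\alpha$ uniformly from the union of the intervals $\frac\pi m[n,n+\frac1{10}]$ over integers $m/8\le n\le m/4$, and let $\alpha'\coloneqq\alpha+\frac\pi{2m}$.

In the polygon of radius $\lambda e^{g(\alpha)}$, the far vertices are those with $-n\le i\le n-1$ and their antipodes. In the polygon of radius $\lambda e^{g(\alpha')}$, they are those with $-n\le i\le n$ and their antipodes. So (ii) holds.

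Both $\alpha$ and $\alpha'$ lie in $[\pi/8,\pi/3]$ and have bounded densities. By \eqref{eq:gprime}, the height of every vertex has density at most $C/a$. Step 1 and \eqref{eq:H} now give $c\le Cm\,\Ecal_1(N)$, which is the second item.
\end{proof}

\section{Proofs from Sec.~\ref{sec:upper} -- Upper Bounds}\label{app:upper}

Let $\zeta=\zeta(\bx)\coloneqq(3+\norm\bx^2)^{-1/2}$ and $\zeta_\lambda\coloneqq(3+\lambda^2)^{-1/2}$. For a polynomial $P$, let $\abs P_1$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:features}
For every odd polynomial $P$ of degree at most $n$, there is $\bw\in\reals^r$, depending on the biases $B_j$, such that for every $\bx$ both $\E\p{\bw^\top\tilde\bx-P(\zeta)}^2$ and $\E\norm\bw^2$ are at most $C^n\abs P_1^2/r$.
\end{lemma}

\begin{proof}
The variable $\inner{U,\bx}+B$ is a centered normal with variance $(1+\norm\bx^2)/4$. Hence
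\[
\E\erf(t+\inner{U,\bx}+B)=\erf(\sqrt2\,\zeta t).
\]
Let $\mathrm{He}_i$ be the probabilists' Hermite polynomial, so that $\E\,\mathrm{He}_i(2B)^2=i!$. Gaussian integration by parts gives
\[
\E\left[\mathrm{He}_i(2B)\erf(\inner{U,\bx}+B)\right]=2^{-i/2}\erf^{(i)}(0)\,\zeta^i.
\]
For $i=2j+1$ we have $|\erf^{(i)}(0)|=\frac2{\sqrt\pi}\frac{(2j)!}{j!}\ge\sqrt{(i-1)!}$. By linearity, there is a function $h$ with $\E[h(B)\erf(\inner{U,\bx}+B)]=P(\zeta)$ and $\E h(B)^2\le C^n\abs P_1^2$. Take $w_j=h(B_j)/r$, and use independence and $\abs\erf\le1$.
\end{proof}

We will twice use the cubic $P_0(\zeta)\coloneqq\zeta(\zeta^2-\zeta_\lambda^2)=\zeta^3\zeta_\lambda^2(\lambda^2-\norm\bx^2)$. It satisfies
\begin{equation}\label{eq:margin}
(2f(\bx)-1)P_0(\zeta)\ge c\min\left\{\abs{\norm\bx-\lambda},\,1/\norm\bx\right\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
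Let $s\coloneqq(\zeta^2-\zeta_\lambda^2)/a$. Under $\Ucal_a$ we have $\zeta\asymp1$, the variable $s$ lies in $[-1,1]$ with density at most $C$, and $f=\one{s\ge0}$.

Let $Q$ be a polynomial of degree at most $2n$ with $\int_0^1\abs Q\le C$. Expanding it in Legendre polynomials shows that $\abs Q_1\le C^n$. Therefore $\zeta Q(\pm s)$ is an odd polynomial in $\zeta$ of degree at most $4n+1$, with coefficient sum at most $a^{-Cn}$. We can choose $n\asymp k$, $n\ge2$, so that the bound in Lemma~\ref{lem:features} is at most $r^{-1/2}$. With probability at least $0.99$, the features then approximate $\zeta Q(\pm s)$ in $L_2(\Ucal_a)$ to within $10r^{-1/4}\le C/k^2$. Since $\psi$ is Lipschitz, in the first two items it suffices to analyze the exact polynomials.

\emph{Item 1.} The function $\one{s\ge0}(\zeta_\lambda^2+as)^{-1/2}$, taken to be zero for $s<0$, has variation at most $C$ on $[-1,1]$. By Jackson's theorem in $L_1$ \citep[Ch.~7]{DL}, a function of variation $V$ on $[-1,1]$ is within $L_1$ distance $CV/n$ of a polynomial of degree at most $n$. Let $Q$ be this polynomial. Then $N=z_0+(z_1-z_0)\zeta Q(s)$ has $\Ecal_1\le C/n$.

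\emph{Item 2.} Let $\mathrm{Le}_i$ be the Legendre polynomial with $\mathrm{Le}_i(1)=1$, and define
\[
R(s)\coloneqq\frac1{n^2}\sum_{i=0}^{n-1}(2i+1)\,\mathrm{Le}_i(1-2s).
\]
We have $\abs R\le1$ on $[0,1]$, and $\int_0^1R^2=1/n^2$ by orthogonality. Each $\mathrm{Le}_i$ is convex on $[1,\infty)$ and has derivative $i(i+1)/2$ at $1$. Summing gives
\[
R(s)\ge1+\tfrac12(n^2-1)\abs s\qquad\text{for }s<0.
\]
Suppose $\psi$ crosses $1$ and saturates at $0$, and take $N=z_1-\zeta R(s)^2$. The pointwise error is at most $CR(s)^2$ for $s\ge0$, and at most $C/R(s)^2$ for $s<0$. It is therefore bounded, and its mean is at most $C/n^2$. This bounds both $\Ecal_1$ and $\Ecal_2$. If $\psi$ crosses $0$ and saturates at $1$, take $N=z_0+\zeta R(-s)^2$ instead.

\emph{Item 3.} Let $\bw$ be given by Lemma~\ref{lem:features} for $P_0$. By \eqref{eq:margin} and Chebyshev's inequality, for $\bx$ in the support of $\Ucal_a$,
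\[
\pr\left[(2f(\bx)-1)\bw^\top\tilde\bx\le0\right]\le\min\left\{1,\frac C{r(\norm\bx-\lambda)^2}\right\}.
\]
The mean of the right-hand side is at most $C/(a\sqrt r)$. By Markov's inequality, with probability at least $0.99$ the misclassified set has measure at most $C/(a\sqrt r)$. Now $0\le\psi\le1$, so as we multiply $\bw$ by a scalar tending to infinity, the limit superior of $\Ecal_1$ is at most this measure.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:sgd}}

\begin{proof}
Let $\bv_0$ be the vector given by Lemma~\ref{lem:features} for $P_0$. For $\gamma\in(0,1)$ and $V\ge1$ to be chosen, let $\bv\coloneqq V\bv_0/\gamma$. Define
\[
h_t\coloneqq\p{1-(2y_t-1)\bv_0^\top\tilde\bx_t/\gamma}_+.
\]
By \eqref{eq:margin}, the assumption on the data and Lemma~\ref{lem:features},
\[
\E h_t\le\pr[\abs{P_0(\zeta)}\le\gamma]+\frac1\gamma\E\abs{\bv_0^\top\tilde\bx-P_0(\zeta)}\le Cq\gamma+\frac C{\gamma\sqrt r}.
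\]
Let $z_t\coloneqq\bw_t^\top\tilde\bx_t$ and $e_t\coloneqq\abs{\psi(z_t)-y_t}\in[0,1]$. Then $\psi(z_t)-y_t=-(2y_t-1)e_t$, and saturation gives $(2y_t-1)e_tz_t\le C$. Hence
\[
(\psi(z_t)-y_t)(z_t-\bv^\top\tilde\bx_t)\ge V(e_t-h_t)-C.
\]
Since $\norm{\tilde\bx_t}^2\le r$, \eqref{eq:sgd} yields
\[
r\norm{\bw_{t+1}-\bv}^2\le r\norm{\bw_t-\bv}^2-2V(e_t-h_t)+C.
\]
We sum over $t<T$ and use $r\,\E\norm{\bw_0-\bv}^2\le CV^2/\gamma^2$ to obtain
\[
\frac1T\sum_{t<T}\E e_t\le C\p{q\gamma+\frac1{\gamma\sqrt r}+\frac1V+\frac V{\gamma^2T}}.
\]
The examples are fresh, so the left-hand side is the expected $\Ecal_1$ of a random iterate. Taking $\gamma=c\epsilon/q$ and $V=C/\epsilon$ makes the right-hand side at most $\epsilon$, by the assumptions on $r$ and $T$. Finally, $\Ecal_2\le\Ecal_1$ because the pointwise error is at most $1$.
\end{proof}

\end{document}
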